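# The Leave-One-Out Error of Nearest Neighbor Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation estimates the error of the $k$-nearest neighbor classifier without a test set. For two classes, Devroye and Wagner (1979) bounded its mean squared error by $O(\sqrt k/n)$ for every distribution. For an unrestricted number of classes, the known bound is $O(k/n)$. We determine the worst case for every number of classes $M$ and every $k\le n/8$. Up to absolute constants, it equals

$$\frac1n\sqrt{k+\min\{n,\;M\sqrt k,\;k^{3/2}\}}.$$

The two-class rate therefore survives up to $\sqrt k$ classes, beyond which the error can grow to $k^{3/4}/n$. In any fixed Euclidean dimension, the two-class rate holds for all $M$, whereas dimension $O(\log k)$ already permits the worst case. The upper bound is beyond the reach of the classical stability inequality. We obtain it by controlling how often the votes at two different test points are unstable together.

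## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule predicts the most frequent label among the $k$ training points closest to a test point. Its error is commonly assessed by leave-one-out (LOO) cross-validation, which needs neither retraining nor held-out data. This estimate has some of the oldest distribution-free guarantees in learning theory. Its mean squared error is $O(k/n)$ for any rule that looks only at the $k$ nearest points, and $O(\sqrt k/n)$ for a majority vote between two classes (Rogers & Wagner, 1978; Devroye & Wagner, 1979).

The second guarantee uses the fact that a two-class vote is nearly tied with probability $O(k^{-1/2})$. That fact fails with many classes, a common situation when nearest neighbors are used on learned representations. To our knowledge, $O(k/n)$ has remained the best bound that is uniform in the number of classes. It was not known whether the worst case is $\sqrt k/n$, $k/n$, or something between them.

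We show that it lies strictly between them, and we find its dependence on the number of classes. A new training point affects a vote in two ways: it adds its own label, and it evicts the $k$-th neighbor. The first effect is no larger than with two classes. The second can be much larger, but it harms the LOO estimate only when it occurs at neighboring test points simultaneously. We measure this joint effect through an exchange of one training point that leaves one vote essentially unchanged while moving the other.

Our contributions are the following.

1. We prove an upper bound on the mean squared error of LOO for every distribution and number of classes, in every separable metric space. It never exceeds a constant times $\min\{k^{3/4}/n,\;n^{-1/2}\}$.
2. We construct Euclidean distributions that attain this bound up to an absolute constant, for all $M\ge2$ and $k\le n/8$.
3. We determine the role of the dimension $d$. As $k\to\infty$, the rate $\sqrt k/n$ holds uniformly over distributions if and only if $\min\{n/k,\;M/\sqrt k,\;d\}$ stays bounded.

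## 2 Preliminaries

Features lie in a separable metric space $(\mathcal X,\rho)$ and labels lie in $\{1,\dots,M\}$, with $M\ge2$. We assume $n\ge8k$ throughout. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

**Plurality Rule:** An observation is a triple $Z=(X,Y,\xi)$ with law $P$, where $\xi$ is an independent uniform variable. A query $z$ with feature $x$ and label $y$ orders the observations lexicographically by $(\rho(x,X),\xi)$. This is equivalent in law to breaking distance ties by index.

Among a set of votes, the most frequent label wins, and ties go to the smallest label. Let $\ell_j(z;S)$ be $0$ if $y$ wins among the $j$ points of the sample $S$ nearest to $z$, and $1$ otherwise. We write $S+v$ for $S$ with the point $v$ added.

**Leave-One-Out Estimate:** For an i.i.d. sample $S=\{Z_1,\dots,Z_n\}$, the true error and its LOO estimate are

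$$L=\int\ell_k(z;S)\,P(dz),\qquad \hat L=\frac1n\sum_{i=1}^n\ell_k(Z_i;S\setminus\{Z_i\}).$$

We study $\mathrm{MSE}=\mathbb E(\hat L-L)^2$.

**Stability:** Let $N=n-2$, let $R$ be an i.i.d. sample of size $N$, and put

$$a(z,v)=\ell_k(z;R+v)-\ell_k(z;R).$$

For independent $Z,Z'\sim P$, the hypothesis stability is $\beta=\mathbb P(a(Z,Z')\ne0)$. The classical route bounds the MSE by a constant times $1/n+\beta$ (Devroye & Wagner, 1979; Bousquet & Elisseeff, 2002). Remark 4.3 shows that this can lose a factor of $k^{1/4}$.

## 3 Method

From here on, $k$ exceeds a large absolute constant, except in Theorems 3.4 and 4.1 and Corollary 4.2, which hold for all $k\ge1$.

### 3.1 Reduction to Joint Switches

**Masses and Balls.** The *mass* of a set is its measure under $\lambda=NP$. We write $\lambda_y$ for the restriction of $\lambda$ to label $y$. Let $\tau_z(v)$ be the mass of the observations that precede $v$ in the order of $z$. Under $P$, it is uniform on $[0,N]$. Define the deterministic balls

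$$B(z)=\{\tau_z\le k-k^{3/4}\},\qquad B^+(z)=\{\tau_z\le k+k^{3/4}\}.$$

We write $z\sim z'$ if $z'\in B(z)$ and $z\in B(z')$.

**Eviction and Direct Effect.** The effect of evicting the last neighbor is the *switch*

$$e(z)=\ell_{k-1}(z;R)-\ell_k(z;R)\in\{-1,0,1\}.$$

The chance that inserting $v$ does anything other than evict the last neighbor is measured by

$$\delta(z,v)=\mathbb P\big(\ell_j(z;R+v)\ne\ell_{j-1}(z;R)\text{ for some }j\in\{k,k+1\}\big).$$

**Lemma 3.1.** *Let $z$ have label $y$, and put $W(z)=\min\{\sqrt k,\lambda_y(B^+(z))\}$.*

- *(a)* $\int_{B(z)}\delta(z,v)\,\lambda(dv)\lesssim\sqrt k$.
- *(b)* $\mathbb P(e(z)\ne0)\lesssim\sqrt{(1+W(z))/k}\lesssim k^{-1/4}$.
- *(c) If $\lambda_y(B(z))\ge k/4$, then $\mathbb P(e(z)\ne0)\lesssim k^{-1/2}$.*

The proof is in Appendix B. The exponent in (b) has a simple source. The boundary of the neighborhood fluctuates over about $\sqrt k$ points, and over such a stretch a class can gain and lose the lead about $k^{1/4}$ times.

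**Error Decomposition.** Let $\kappa(z,z')=\mathbb E[e(z)e(z')]$. Up to the two-class rate, this kernel determines the MSE.

**Proposition 3.2.** *For every distribution,*

$$\mathrm{MSE}=\frac1{N^2}\iint_{z\sim z'}\kappa(z,z')\,\lambda(dz)\,\lambda(dz')+O\Big(\frac{\sqrt k}{n}\Big).$$

The proof is in Appendix C. Since this estimate is two-sided, it serves for both the upper and the lower bound.

### 3.2 Bounding the Joint Switches

**Exchanging One Point.** Let $z'$ have label $y'$. Suppose that we replace a typical training point of $B(z)$ by another point of $B(z)$ with label $y'$. The number of points in $B(z)$ is unchanged, so $e(z)$ changes only through a direct effect. The vote at $z'$, however, does react. If label $y'$ has mass $m$ in $B(z)$, the exchange moves the law of the sample by only $O(m^{-1/2})$ in total variation. This limits how well the two switches can be aligned.

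**Proposition 3.3.** *If $m=\lambda_{y'}(B(z))>0$, then*

$$|\kappa(z,z')|\lesssim\frac1{\sqrt k}+\sqrt{\frac{W(z)}{km}}+\frac1m\int_{B(z)}\delta(z,v)\,\lambda_{y'}(dv).$$

The proof is in Appendix D.

**The Upper Bound.** For $\gamma\in[1,\infty]$, define

$$F(\gamma)=\min\{n,\;M\sqrt k,\;k^{3/2},\;\gamma k\}.$$

**Theorem 3.4.** *For all $1\le k\le n/8$, all $M\ge2$ and every distribution,*

$$\mathrm{MSE}\lesssim\frac{\sqrt{k+F(\infty)}}{n}.$$

*In Euclidean $\mathbb R^d$, $F(\infty)$ can be replaced by $F(35^d)$.*

Appendix E proves this by integrating Proposition 3.3. The Euclidean refinement uses a two-step version of the cone lemma of Stone (1977).

## 4 Lower Bounds

### 4.1 Construction

**Cells.** We place the queries in cells of mass about $k$. Each cell contains $Q$ classes of equal mass. A query first sees its own cell, which leaves a random number of places in its neighborhood, typically at most of order $\sqrt k$.

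**Shared Blocks.** The remaining places are filled from alternating blocks of mass $k^{1/4}$. The blocks carry, in turn, the label of the query and the label $1$. All queries use the same blocks of label $1$.

A class takes the lead when its count passes the count of label $1$. Two classes with equal counts in the cell therefore tend to take the lead at exactly the same rank. The ranks at which they lose it again depend on their own blocks and are not aligned. This asymmetry makes $\kappa$ large and positive.

The blocks of all classes together have mass about $Q\sqrt k$. When $Q\gg\sqrt k$, many cells must share them, which is why both $n/k$ and $d$ must be large.

### 4.2 Results

**Theorem 4.1.** *For all $1\le k\le n/8$, $M\ge2$ and $d\ge1$, there is a finitely supported distribution of $(X,Y)$ on $\mathbb R^d\times\{1,\dots,M\}$ with*

$$\mathrm{MSE}\gtrsim\frac{\sqrt{k+F(1.01^d)}}{n}.$$

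The proof is in Appendix F. Combining it with Theorem 3.4 gives the third contribution in Section 1 and the following characterization.

**Corollary 4.2.** *For $1\le k\le n/8$, the supremum of the MSE over all separable metric spaces and all $M$-class distributions is of order $n^{-1}\sqrt{k+\min\{n,M\sqrt k,k^{3/2}\}}$. This order is attained in Euclidean dimension $O(\log(2k))$.*

When $n\ge k^{3/2}$, there are three regimes.

| Number of classes | Order of the worst-case MSE |
|---|---|
| $M\le\sqrt k$ | $\sqrt k/n$ |
| $\sqrt k\le M\le k$ | $k^{1/4}\sqrt M/n$ |
| $M\ge k$ | $k^{3/4}/n$ |

**Remark 4.3.** With $O(\sqrt k)$ classes and a constant dimension, the construction has hypothesis stability $\beta\gtrsim k^{3/4}/n$ (Appendix F). Its MSE is nevertheless $O(\sqrt k/n)$. No sharper estimate of $\beta$ can therefore yield Theorem 3.4 through the classical inequality.

## 5 Related Work

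The closest earlier work is by Rogers & Wagner (1978), who treated local rules with $M$ classes, and Devroye & Wagner (1979), who obtained the two-class rate. Devroye et al. (1996, Chapter 24) give an account of both. For two classes, Celisse & Mary-Huard (2018) prove moment and tail bounds for leave-$p$-out, and Bax et al. (2019) construct a different estimator with error range $O(\sqrt{(k+\log n)/n})$. Azadkia (2019) analyzes the LOO choice of $k$ in regression. None of these determines the dependence on the number of classes.

Stability bounds for general learners were developed by Kearns & Ron (1999) and Bousquet & Elisseeff (2002). Nguyen-Cung & Nguyen (2026) obtain logarithm-free bounds under uniform stability, which the $k$-NN classifier does not have. Nachum et al. (2026) derive limits on cross-validation from the binary majority algorithm. Our proofs borrow three classical ideas. Identity (2) below is a fixed-sample analogue of the isometry for the Kabanov–Skorokhod integral (Last, 2016). The exchange argument uses size biasing as in Stein's method (Goldstein & Rinott, 1996). The covering by cones is due to Stone (1977).

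## 6 Conclusion

We determined the worst-case mean squared error of leave-one-out for the plurality nearest neighbor rule. The two-class guarantee extends to $\sqrt k$ classes in every dimension, and to any number of classes in a fixed dimension. It fails when both restrictions are dropped, and the correct exponent of $k$ is then $3/4$.

**Limitations.** The results concern the second moment and do not give exponential tails. We assume $k\le n/8$ and do not optimize constants. The dependence on $d$ is identified only up to the base of the exponential.

## A Auxiliary Results

We call an event *rare* if its probability is $O(k^{-1/2})$.

**Order Statistics.** Fix a query $z$, and let $t_j$ be the value of $\tau_z$ at its $j$-th neighbor in $R$. Then $t_j/N$ has the $\mathrm{Beta}(j,N+1-j)$ law. We use three standard facts.

- **(O1)** Given $t_j$, the $j-1$ nearer points form an i.i.d. sample from $P(\cdot\mid\tau_z<t_j)$, independent of the $j$-th point. The same holds for other sample sizes.
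- **(O2)** For $|j-k|\le1$, we have $\mathbb E(t_j-k)^2\lesssim k$. Hence $|t_j-k|\ge k^{3/4}$ is rare.
- **(O3)** By Stirling's formula, $\sup_p\mathbb P(\mathrm{Bin}(N',p)=j)\lesssim k^{-1/2}$ for $j\in\{k-1,k\}$ and $N'\in\{N-1,N\}$.

The density of $t_k$ is $f(t)=\mathbb P(\mathrm{Bin}(N-1,t/N)=k-1)$. It is unimodal and is $O(k^{-1/2})$ by (O3). The densities of $t_k$ and $t_{k+1}$ have a monotone ratio. Their total variation distance is therefore $\sup_t\mathbb P(t_k\le t<t_{k+1})\lesssim k^{-1/2}$.

**Size Biasing.** Let $S$ be an i.i.d. sample of size $N+1$. For a set $V$ of positive mass, let $N_V=|S\cap V|$ and $\mu_V=\mathbb EN_V\ge\lambda(V)$. Let $v\sim P(\cdot\mid V)$ be independent of $R$. For a bounded symmetric function $\Phi$, exchangeability and the binomial variance give

$$\mathbb E\,\Phi(R+v)=\mathbb E\Big[\Phi(S)\frac{N_V}{\mu_V}\Big],\qquad\mathbb E\Big|\frac{N_V}{\mu_V}-1\Big|\le\mu_V^{-1/2}.\tag{1}$$

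**Independent Votes.** The *margin* of $y$ is its count minus the largest count of another label. A vote is *pivotal* if removing it changes whether $y$ wins. If adding or removing one vote changes whether $y$ wins, the margins before and after both lie in $[-1,1]$.

**Lemma A.1.** *Take $j\ge2$ i.i.d. votes, each equal to $y$ with probability $\pi$, and let $g_j$ be the margin of $y$. Then $\mathbb P(|g_j|\le2)\lesssim(1+j\pi)^{-1/2}$, and the expected number of pivotal votes is $O(\sqrt j)$.*

*Proof.* Let $K\sim\mathrm{Bin}(j,\pi)$ be the count of $y$. If $\pi>3/4$, use $g_j\ge2K-j$ and Chebyshev's inequality. If $\pi\le3/4$, generate the other votes as the first $j-K$ terms of an independent i.i.d. sequence of labels different from $y$. Given this sequence, $g_j$ is strictly increasing in $K$. So at most five values of $K$ give $|g_j|\le2$, and each has probability $O((1+j\pi)^{-1/2})$.

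If $y$ wins, only its own votes can be pivotal. If $y$ loses, a pivotal vote must belong to the only class that beats $y$, and that class has at most $K+1$ votes. There are thus at most $(K+1)\mathbf 1\{|g_j|\le1\}$ pivotal votes. Finally,

$$\mathbb E\big[K\mathbf 1\{|g_j|\le1\}\big]=j\pi\,\mathbb P(|g_{j-1}+1|\le1)\lesssim\sqrt j.\qquad\square$$

## B Proof of Lemma 3.1

**Part (a).** Let $j\in\{k,k+1\}$. By (O1) and Lemma A.1, the $j$ nearest points in a sample of size $N+1$ contain $O(\sqrt k)$ pivotal votes on average. By exchangeability,

$$\int\mathbb P(v\text{ is pivotal among the }j\text{ nearest points of }R+v)\,\lambda(dv)\lesssim\sqrt k.\tag{B1}$$

If $v$ is among these $j$ points and is not pivotal, then $\ell_j(z;R+v)=\ell_{j-1}(z;R)$. If $v\in B(z)$ is not among them, then $t_j\le k-k^{3/4}$, which is rare. Since $\lambda(B(z))\le k$, part (a) follows.

**Part (b).** Put $\Lambda(t)=\lambda_y\{\tau_z\le t\}$. This function is nondecreasing and $1$-Lipschitz, and $\Lambda'(t)$ is the conditional probability of label $y$ given $\tau_z=t$.

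The event $e(z)=1$ requires that the $k$-th neighbor has label $y$ and that the margin of the first $k-1$ votes lies in $[-1,1]$. Given $t_k=t$, each of those votes equals $y$ with probability $\Lambda(t)/t$. By (O1), (O2) and Lemma A.1,

$$\mathbb P(e(z)=1)\lesssim k^{-1/2}+\int_{|t-k|\le k^{3/4}}\frac{f(t)}{\sqrt{1+\Lambda(t)}}\,d\Lambda(t).$$

Cut the line into intervals of length $\sqrt k$. Within the range of integration, $\Lambda$ increases by at most $W(z)$ on each interval. So $\int(1+\Lambda)^{-1/2}d\Lambda\le2\sqrt{W(z)}$ there. By unimodality, the suprema of $f$ over the intervals sum to at most $k^{-1/2}\int f+3\max f\lesssim k^{-1/2}$. Hence $\mathbb P(e(z)=1)\lesssim\sqrt{(1+W(z))/k}$.

To handle $e(z)=-1$, it suffices to show that $|\mathbb Ee(z)|\lesssim k^{-1/2}$. Let $h_j(t)$ be the probability that $y$ loses among $j$ i.i.d. votes from $P(\cdot\mid\tau_z<t)$. By (O1),

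$$\mathbb Ee(z)=\mathbb Eh_{k-1}(t_k)-\mathbb Eh_k(t_{k+1}).$$

The difference $|h_k-h_{k-1}|$ is at most the probability that a given one of $k$ votes is pivotal, which is $O(k^{-1/2})$. The laws of $t_k$ and $t_{k+1}$ are also within $O(k^{-1/2})$ in total variation. This proves (b).

**Part (c).** When $|t_k-k|<k^{3/4}$, we have $\Lambda(t_k)/t_k\ge1/8$. Apply Lemma A.1 to the first $k-1$ votes. $\square$

## C Proof of Proposition 3.2

**Step 1.** We show that, for every $1\le k\le n/8$,

$$\mathrm{MSE}=\mathbb E[a(Z,Z')\,a(Z',Z)]+O(\sqrt k/n).\tag{2}$$

Let $S_j$ be an i.i.d. sample of size $j$, independent of $Z$ and $Z'$. For $r,s\in\{0,1\}$, put

$$\Psi_j^{rs}=\mathbb E\big[\ell_k(Z;S_j+rZ')\,\ell_k(Z';S_j+sZ)\big],$$

where a coefficient $0$ means that the point is not added. Expanding the square and the product gives

$$\mathrm{MSE}=\Psi^{11}_{n-2}-\Psi^{10}_{n-1}-\Psi^{01}_{n-1}+\Psi^{00}_n+O(1/n),$$

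$$\mathbb E[a(Z,Z')a(Z',Z)]=\Psi^{11}_{n-2}-\Psi^{10}_{n-2}-\Psi^{01}_{n-2}+\Psi^{00}_{n-2}.$$

Fix $Z$ and $Z'$. Each integrand depends on $S_j$ only through the union $\mathcal K_j$ of their two sets of $k$ nearest neighbors. It suffices to bound the total variation distance between the laws of $\mathcal K_j$ and $\mathcal K_{j+1}$ for $j\ge n-2$.

Let $q(\mathcal K)$ be the probability that a fresh point precedes the $k$-th neighbor of at least one query. Consider the event that the last point of $S_{j+1}$ is outside $\mathcal K_{j+1}$. On it, $\mathcal K_{j+1}=\mathcal K_j$. Conditioning in two ways gives, for bounded $\Phi$,

$$\mathbb E\Big[\Phi(\mathcal K_{j+1})\frac{j+1-|\mathcal K_{j+1}|}{j+1}\Big]=\mathbb E\big[\Phi(\mathcal K_j)(1-q(\mathcal K_j))\big].$$

The likelihood ratio of the two laws is therefore

$$\omega_j(\mathcal K)=\frac{(j+1)(1-q(\mathcal K))}{j+1-|\mathcal K|}=\omega_{j+1}(\mathcal K)\Big(1+\frac{|\mathcal K|}{(j+2)(j+1-|\mathcal K|)}\Big).$$

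Since $|\mathcal K|\le2k\le n/4$ and $\mathbb E\,\omega_{j+1}(\mathcal K_{j+1})=1$, we get

$$\mathbb E\,\omega_j(\mathcal K_j)^2=\mathbb E\,\omega_j(\mathcal K_{j+1})\le1+O(k/n^2).$$

By Cauchy–Schwarz, the total variation distance is $O(\sqrt k/n)$. This proves (2).

**Step 2.** Put $\bar a(z,v)=e(z)\mathbf 1\{v\in B(z)\}$. We claim that, for every $z$,

$$\int\mathbb P\big(a(z,v)\ne\bar a(z,v)\big)\,\lambda(dv)\lesssim\sqrt k.\tag{3}$$

On $B(z)$, this follows from Lemma 3.1(a). Outside $B(z)$, the event $a(z,v)\ne0$ requires that $v$ enters the neighborhood, and that either $v$ is pivotal or $e(z)\ne0$. The first case is covered by (B1). By (O2) and Lemma 3.1(b), the second contributes at most

$$\mathbb E\big[(t_k-k+k^{3/4})_+\mathbf 1\{e(z)\ne0\}\big]\le\mathbb E|t_k-k|+k^{3/4}\,\mathbb P(e(z)\ne0)\lesssim\sqrt k.$$

By (3), replacing $a$ with $\bar a$ in (2) costs $O(\sqrt k/n)$. $\square$

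## D Proof of Proposition 3.3

**Lemma D.1.** *Let $U,V\subseteq B(z)$ with $\lambda(U)\ge k/4$ and $\lambda(V)>0$. Draw $u\sim P(\cdot\mid U)$ and $v\sim P(\cdot\mid V)$ independently of $R$. Let $\chi$ be $e(z)$ or $|e(z)|$. For every symmetric $\varphi$ with $|\varphi|\le2$,*

$$\big|\mathbb E[\chi\,(\varphi(R+v)-\varphi(R+u))]\big|\lesssim\frac1{\sqrt k}+\sqrt{\frac{W(z)}{k\lambda(V)}}+\mathbb E\,\delta(z,v).$$

*Proof.* Put $s=\mathbb P(e(z)\ne0)$. The left side is at most $4s$, so Lemma 3.1(b) settles the case $\lambda(V)<1$. Assume $\lambda(V)\ge1$, and put $\Delta=k^{-1/2}+\mathbb E\delta(z,v)$.

For a sample $S$ of size $N+1$, let $e^+(S)=\ell_k(z;S)-\ell_{k+1}(z;S)$. Let $\chi^+$ be $e^+$ or $|e^+|$, matching $\chi$. By the definition of $\delta$, we have $e^+(R+v)=e(z)$ except with probability at most $\mathbb E\delta(z,v)$. The same holds for $u$, and $\mathbb E\delta(z,u)\lesssim k^{-1/2}$ by Lemma 3.1(a). Applying (1) to $V$ and to $U$ gives

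$$\mathbb E[\chi\,(\varphi(R+v)-\varphi(R+u))]=\mathbb E\Big[\chi^+(S)\varphi(S)\Big(\frac{N_V}{\mu_V}-1\Big)\Big]+O(\Delta).\tag{4}$$

Applying (1) to $U$ alone gives $\mathbb E|e^+(S)|\le s+O(k^{-1/2})$.

It remains to bound $\Theta=\mathbb E\big[|e^+(S)|\,|N_V/\mu_V-1|\big]$. Use (4) with $\chi=|e(z)|$ and with $\varphi$ equal to $(N_V-\mu_V)/\sqrt{\mu_V}$ clipped to $[-1,1]$. The left side of (4) is then at most $s/\sqrt{\mu_V}$. Since $x\,\mathrm{clip}(x)\ge|x|-1$, the expectation on the right is at least $\Theta-\mathbb E|e^+(S)|/\sqrt{\mu_V}$.

Hence $\Theta\lesssim s/\sqrt{\mu_V}+\Delta$. Insert this into (4) for general $\varphi$ and apply Lemma 3.1(b). $\square$

We now prove the proposition. The shell $B^+(z)\setminus B(z)$ has mass $2k^{3/4}$. The part of $B(z')$ outside it therefore has mass at least $3k/4$, and one of the following cases holds.

**Case 1: $\lambda_{y'}(B(z'))\ge k/4$.** Lemma 3.1(c) gives $|\kappa(z,z')|\lesssim k^{-1/2}$.

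**Case 2: $U=B(z')\setminus B^+(z)$ has mass at least $k/4$.** The complement $U'$ of $B^+(z)\cup B^+(z')$ has mass at least $N-4k\ge k$. Draw $u$ from $U$ and $u'$ from $U'$, and put

$$\Phi(S)=\big(\ell_{k-1}(z;S)-\ell_k(z;S)\big)\,\ell_k(z';S).$$

By (O2) and Lemma 3.1(a) at $z'$, outside a rare event we have

$$\Phi(R+u)=e(z)\,\ell_{k-1}(z';R),\qquad\Phi(R+u')=e(z)\,\ell_k(z';R).$$

The difference is $e(z)e(z')$. By (1), both expectations equal $\mathbb E\Phi(S)+O(k^{-1/2})$. So $|\kappa(z,z')|\lesssim k^{-1/2}$.

**Case 3: the set $U$ of points in $B(z)\cap B(z')$ with label different from $y'$ has mass at least $k/4$.** Split the points of $B(z)$ with label $y'$ into $V_1$, where $\tau_{z'}\le\theta$, and $V_2$, where $\tau_{z'}>\theta$. Choose $\theta$ so that each has mass $m/2$. Draw $u,v_1,v_2$ from $U,V_1,V_2$.

Let $I(S)$ indicate that at least $k$ points of $S$ satisfy $\tau_{z'}\le\theta$. We discard three events:

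- Exactly $k-1$ points of $R$ satisfy $\tau_{z'}\le\theta$.
- The point $u$ is not among the $k$ nearest to $z'$ in $R+u$.
- We have $\ell_k(z';R+u)\ne\ell_{k-1}(z';R)$.

They are rare by (O3), (O2) and Lemma 3.1(a), respectively. Outside them, adding one point to $R$ does not change $I$.

First take $\varphi_2(S)=I(S)\ell_k(z';S)$. If $I(R)=1$, then $v_2$ does not enter the neighborhood of $z'$. Hence

$$\varphi_2(R+u)-\varphi_2(R+v_2)=I(R)\,e(z').\tag{5}$$

Next let $g_j(S)$ be the margin of $y'$ among the $j$ points nearest to $z'$. Take $\varphi_1(S)$ to be $1-I(S)$ times $g_k(S)$ clipped to $[-1,2]$. If $I(R)=0$, then $v_1$ enters the neighborhood, so $g_k(R+v_1)=g_{k-1}(R)+1$. Since $u$ does not have label $y'$, we also have $g_k(R+u)\le g_{k-1}(R)$. Hence

$$\varphi_1(R+v_1)-\varphi_1(R+u)\ge(1-I(R))\mathbf 1\{|g_{k-1}(R)|\le1\}\ge(1-I(R))\,|e(z')|.\tag{6}$$

Finally,

$$|\kappa(z,z')|\le\big|\mathbb E[e(z)I(R)e(z')]\big|+\mathbb E\big[|e(z)|(1-I(R))|e(z')|\big].$$

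Bound the first term by (5) and Lemma D.1 with $V_2$. Bound the second by (6) and Lemma D.1 with $V_1$. In both cases, $\mathbb E\delta(z,v_i)\le(2/m)\int_{B(z)}\delta(z,v)\lambda_{y'}(dv)$. $\square$

## E Proof of Theorem 3.4

For bounded $k$, the theorem follows from (2) and $\mathbb P(a(Z,Z')\ne0)\le k/(n-1)$. For large $k$, we bound the integral in Proposition 3.2 once for each term in $F$.

**The Term $k^{3/2}$.** Lemma 3.1(b) gives $\int_{B(z)}|\kappa(z,z')|\lambda(dz')\lesssim k^{3/4}$ for every $z$.

**The Term $M\sqrt k$.** Integrate Proposition 3.3 over $z'\in B(z)$, one class at a time. Its first term contributes at most $\sqrt k$. Its third contributes $\int_{B(z)}\delta(z,v)\lambda(dv)\lesssim\sqrt k$. Its second contributes

$$\sqrt{W(z)/k}\;\sum_{y'}\sqrt{\lambda_{y'}(B(z))}\le\sqrt{W(z)M}.$$

Thus, for every $z$,

$$\int_{B(z)}|\kappa(z,z')|\,\lambda(dz')\lesssim\sqrt k+k^{1/4}\sqrt M.\tag{7}$$

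**The Term $n$.** Apply Proposition 3.3 in both orders. The first and third terms again contribute $O(N\sqrt k)$ to the double integral. Put $m=\lambda_y(B(z'))$ and $m'=\lambda_{y'}(B(z))$, which are positive for almost every pair $z\sim z'$. For the second terms, use

$$\min\Big\{\sqrt{\tfrac{W(z)}{m'}},\sqrt{\tfrac{W(z')}{m}}\Big\}\le\Big(\frac{W(z)W(z')}{mm'}\Big)^{1/4}\le\sqrt{\tfrac{W(z)}{m}}+\sqrt{\tfrac{W(z')}{m'}}.$$

The pairs $z\sim z'$ have total mass at most $Nk$. By symmetry and Cauchy–Schwarz,

$$\iint_{z\sim z'}|\kappa|\,d\lambda\,d\lambda\lesssim N\sqrt k+\Big(N\iint_{z\sim z'}\frac{\lambda_y(B^+(z))}{\lambda_y(B(z'))}\,\lambda(dz)\lambda(dz')\Big)^{1/2}.\tag{8}$$

For a point $w$, let $\Sigma_w$ be the set of $z'$ for which some $z\sim z'$ has $w\in B^+(z)$. Suppose that every $\Sigma_w$ lies in a measurable set of mass at most $\Gamma$.

Write the numerator in (8) as an integral over the points $w\in B^+(z)$ that have the label of $z$. For fixed $w$ and $z'$, the integral over $z$ is at most $1$, because $z$ ranges over points of $B(z')$ with the label of $w$. It vanishes unless $z'\in\Sigma_w$. The right side of (8) is therefore $O(N\sqrt k+N\sqrt\Gamma)$. The choice $\Gamma=N$ is always valid.

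**The Term $35^dk$.** We show that $\Gamma=(2\cdot35^d+1)k$ is valid in $\mathbb R^d$. Move the feature of $w$ to the origin. A $1/17$-net of the unit sphere gives a partition of $\mathbb R^d\setminus\{0\}$ into at most $35^d$ cones. Within each cone, any two unit vectors are less than $1/8$ apart.

Let $z'\in\Sigma_w$ have feature $x'\ne0$, and let $z$, with feature $x$, be a witness. We claim that $B^+(z)\cup B(z')$ contains every observation whose feature $v$ lies in the cone of $x'$ and satisfies $\|v\|\le\|x'\|$.

Put $r=\max\{\|x\|,\|x-x'\|\}$, so that $\|x'\|\le2r$. Since $w,z'\in B^+(z)$, the open ball of radius $r$ about $x$ lies in $B^+(z)$. The open ball of radius $r/2$ about $x'$ lies in that ball if $\|x-x'\|\le r/2$. Otherwise it lies in $B(z')$, because $z\in B(z')$.

Let $s=\|v\|$ and $p=sx'/\|x'\|$, so that $\|v-p\|<s/8\le r/4$. If $\|x'\|-s\le r/4$, then $\|v-x'\|<r/2$. Otherwise, since $p$ lies on the segment from $0$ to $x'$,

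$$\|p-x\|^2\le r^2-s(\|x'\|-s)\le r^2-sr/4\le(r-s/8)^2.$$

Then $\|v-x\|<r$, and the claim follows.

Each such truncated cone therefore has mass at most $\lambda(B^+(z))+\lambda(B(z'))=2k$. Within one cone the truncations are nested, so their union also has mass at most $2k$.

If $z'\in\Sigma_w$ has feature $0$, all observations at $0$ with a smaller tie-breaker lie in $B(z)$. These sets are nested too, and they add mass at most $k$. This gives the stated $\Gamma$. $\square$

## F Proof of Theorem 4.1

### F.1 The Term $\sqrt k/n$

Let $X$ be uniform on $\lfloor n/(8k)\rfloor$ points of a line. Let $Y$ be an independent fair label in $\{1,2\}$, so that $L=1/2$. By Chebyshev's inequality, each location receives at least $k+1$ observations with probability at least $1/2$. At such a location, call the $k+1$ observations with the smallest tie-breakers its *core*. Each core point is classified by the rest of its core.

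Let $I$ indicate that a core has exactly $\lceil k/2\rceil$ labels equal to $1$. Then $\pi=\mathbb EI\gtrsim k^{-1/2}$, and when $I=1$ all $k+1$ core points are misclassified.

Condition on the features and tie-breakers. Every point is misclassified with probability $1/2$. So the expected number of errors in a core, given its indicator, is

$$\frac{k+1}2\Big(1+\frac{I-\pi}{1-\pi}\Big).$$

The indicators are independent. Points outside the cores still have error probability $1/2$ given all of them. Jensen's inequality gives

$$\mathrm{MSE}\ge\Big(\frac{k+1}{2n}\Big)^2\frac{\pi}{1-\pi}\,\mathbb E[\text{number of cores}]\gtrsim\frac{\sqrt k}n.\tag{9}$$

### F.2 The Many-Class Distribution

We will choose a small absolute constant $\eta\le1/24$, and then a large absolute constant $C_0$. If $F(1.01^d)<C_0k$, then (9) proves the theorem. Otherwise, take any $F$ with $C_0k\le F\le F(1.01^d)$. This forces $k$ and $d$ to be large. Put

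$$G=\Big\lfloor\frac F{4k}\Big\rfloor,\qquad Q=\Big\lfloor\frac{\eta F}{\sqrt k}\Big\rfloor,\qquad m=\frac kQ,\qquad b=k^{1/4},\qquad J=\lfloor b\rfloor.$$

Then $Q+1\le M$ and $1\le m\le b^2/16$.

Choose unit vectors $q_1,\dots,q_G\in\mathbb R^{d-3}$ with pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $G\le e^{(d-3)/64}$. Let $p_2,\dots,p_{Q+1}$ be equally spaced on the circle of radius $1/4$ in $\mathbb R^2$. Place the following atoms in $\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$.

| Atom | Feature | Label | Mass |
|---|---|---|---|
| Site $y$ of cell $g$ | $(p_y,0,q_g)$ | $y$ | $m$ |
| Center $A_1$ of cell $g$ | $(0,0,q_g)$ | $1$ | $b^2$ |
| $H_{y,1}$ | $(2p_y,2\epsilon,0)$ | $y$ | $b^2-m$ |
| $H_{y,j}$, $2\le j\le J$ | $(2p_y,2j\epsilon,0)$ | $y$ | $b$ |
| $A_j$, $2\le j\le J$ | $(0,(2j-1)\epsilon,0)$ | $1$ | $b$ |
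| Reservoir $A_{J+1}$ | $(0,(2J+1)\epsilon,0)$ | $1$ | at least $k$ |

The sites have total mass between $F/8$ and $F/4$. The atoms other than the sites and the reservoir, which we call *auxiliary*, have mass at most $(G+2Q+1)\sqrt k\le3\eta F$. With a reservoir of mass $k$, the total is at most $F/2$.

Take $\lfloor2N/F\rfloor\ge1$ widely separated copies, and enlarge the reservoirs until the total mass is $N$. The sites then have mass at least $N/8$, and the auxiliary atoms have mass at most $6\eta N$.

Consider a query at site $y$. Its own cell is within distance $1/2$. At $\epsilon=0$, the atoms $H_{y,j}$ and $A_2,\dots,A_{J+1}$ are at squared distance $17/16$, and all remaining atoms are strictly farther away. For small $\epsilon>0$, its order therefore begins

$$\text{own cell},\;H_{y,1},\;A_2,\;H_{y,2},\;\dots,\;H_{y,J},\;A_{J+1}.$$

This list contains $B^+(z)$, and the cell contains $B(z)$. The atoms within distance $1/4$ have mass at most $k/3+m+b^2$, so $B(z)$ contains the center $A_1$.

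### F.3 Aligned Switches

Let $z,z'$ lie at distinct sites $y,y'$ of one cell. We claim that

$$\kappa(z,z')\ge\frac{c}{b\sqrt m}-\frac C{\sqrt k},\tag{10}$$

where $c,C>0$ do not depend on $\eta$ or $C_0$.

We use the following counts in $R$.

- $n_y$ is the count at site $y$, and $T$ is the total over the sites of the cell.
- $\alpha_j$ is the count in $A_1,\dots,A_j$. Its mean is $\mu_j=b^2+(j-1)b$.
- $h_j$ is the count in $H_{y,1},\dots,H_{y,j}$, with $h_0=0$. For $j\ge1$, its mean is $\mu_j-m$. Define $h'_j$ likewise for $y'$.

**Description of the Switches.** Outside a rare event, $\alpha_1>b^2/2$ and every site of the cell has fewer than $b^2/2$ points. Indeed, the first condition fails with probability at most $4/b^2$. The second fails with probability at most $Q\,2^{-b^2/2}$, by the Chernoff bound.

By (O2), we may also assume for both queries that the $k-1$ nearest points include all sample points of $A_1$, and that the $k$ nearest lie in the list above. Then, at ranks $k-1$ and $k$, the label of the query wins exactly when it has more votes than label $1$.

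Consequently, $e(z)=1$ exactly when the $k$-th neighbor lies in some $H_{y,j}$ and is the $(\alpha_j+1)$-th vote for $y$. This is the event

$$\mathcal U=\big\{\exists j\le J:\;k=T-n_y+2\alpha_j+1,\;\;n_y+h_{j-1}\le\alpha_j<n_y+h_j\big\}.$$

If $e(z)=-1$, the $k$-th neighbor lies in some $A_{j+1}$ with $j\ge1$, and labels $1$ and $y$ both have $n_y+h_j$ votes. This implies

$$\mathcal D=\{\exists j\le J:\;2h_j=k-T-n_y\}.$$

Define $\mathcal U'$ and $\mathcal D'$ likewise for $z'$. By symmetry,

$$\kappa(z,z')\ge\mathbb P(\mathcal U\cap\mathcal U')-2\,\mathbb P(\mathcal U\cap\mathcal D')-O(k^{-1/2}).\tag{11}$$

**Comparison with Poisson Counts.** These events involve atoms of total mass $\nu=k+O(\sqrt k)\le N/2$. Consider a count vector on these atoms with sum $t$. The ratio of its multinomial probability to its probability under independent Poisson counts is

$$\frac{\mathbb P(\mathrm{Poi}(N-\nu)=N-t)}{\mathbb P(\mathrm{Poi}(N)=N)}.$$

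By Stirling's formula, this ratio is always $O(1)$. It is bounded below by a positive constant when $|t-\nu|=O(\sqrt k)$. We now compute with independent Poisson counts.

**Opposite Signs.** The count $T-n_y$ is independent of the $\alpha_j$ and has mean at least $k/2$. So $\mathbb P(\mathcal U)\lesssim J/\sqrt k\le1/b$.

For a fixed integer $t\ge0$, the function $\mu\mapsto e^{-\mu}\mu^t/t!$ is unimodal, has integral $1$, and is $O(1/b)$ for $\mu\ge b^2/2$. The means of the $h'_j$ lie in this range and are spaced by $b$. Hence $\sum_j\mathbb P(h'_j=t)\lesssim1/b$.

The $h'_j$ are jointly independent of $(\mathbf 1_{\mathcal U},T,n_{y'})$. It follows that $\mathbb P(\mathcal U\cap\mathcal D')\lesssim b^{-2}=k^{-1/2}$.

**Equal Signs.** Fix $2\le j\le J$ and impose the following conditions in order.

1. Require $n_y=n_{y'}$ and $|n_y-m|\le2\sqrt m$. By Chebyshev and Cauchy–Schwarz, this has probability at least $(3/4)^2/(4\sqrt m+1)\gtrsim m^{-1/2}$.
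2. Require $|\alpha_j-\mu_j|\le b$. This has probability $\gtrsim1$.
3. Require $\alpha_j-b/2\le n_y+h_{j-1}\le\alpha_j$ and $b/2<h_j-h_{j-1}\le2b$, and the same for $y'$. The count $h_{j-1}$ has variance of order $b^2$, and it must fall in an interval of length $b/2$ within $O(b)$ of its mean. The independent increment has mean $b$. So the conditional probability is $\gtrsim1$.
4. Require $T-n_y-n_{y'}=k-1-2\alpha_j-n_{y'}$. This independent count has mean $k-2m$, and the target is within $O(\sqrt k)$ of it. So the conditional probability is $\gtrsim k^{-1/2}$.

These conditions imply $\mathcal U\cap\mathcal U'$. They also make the total count in the atoms involved equal to $k+O(\sqrt k)$, so the lower Poisson comparison applies. They place the $k$-th neighbor of $z$ in $H_{y,j}$, so they are disjoint for different $j$. Therefore

$$\mathbb P(\mathcal U\cap\mathcal U')\gtrsim\frac{J-1}{\sqrt{km}}\gtrsim\frac1{b\sqrt m}.$$

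Substituting into (11) proves (10).

### F.4 Summation

We split the integral in Proposition 3.2 into three parts.

*Both points at sites.* They must lie in the same cell. Pairs at the same site have $\kappa=\mathbb Ee(z)^2\ge0$. Each $B(z)$ misses mass $k^{3/4}+\sqrt k$ of its cell. In each cell, the pairs $z\sim z'$ at distinct sites therefore have mass at least

$$k^2-2k(k^{3/4}+\sqrt k)-km\ge k^2/2.$$

There are at least $N/(8k)$ cells. By (10), this part is at least $c'Nk^{1/4}\sqrt Q-O(N\sqrt k)$, with $c'>0$ independent of $\eta$.

*At least one point in a reservoir.* Lemma 3.1(c) applies to that point, so this part is $O(N\sqrt k)$.

*The remaining pairs.* Each contains an auxiliary point. By (7) with $Q+1$ classes, this part is $O\big(\eta N(\sqrt k+k^{1/4}\sqrt Q)\big)$.

Choose $\eta$ small relative to $c'$. Since $k^{1/4}\sqrt Q\ge\sqrt{\eta F/2}$, Proposition 3.2 yields

$$n\cdot\mathrm{MSE}\ge c''\sqrt F-C'\sqrt k,$$

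with $c'',C'>0$ independent of $C_0$. For $C_0$ large enough, the right side is at least $c''\sqrt F/2$. Taking $F=F(1.01^d)$ proves the theorem. $\square$

**Proof of Remark 4.3.** Take $F=C_0k$. For large $k$ and $n\ge C_0k$, this needs only $\lceil C_0\sqrt k\rceil$ classes and a constant dimension. Drop the requirements involving $y'$ from conditions 1–3, and impose condition 4 in the form $T-n_y=k-1-2\alpha_j$. This gives $\mathbb P(e(z)=1)\gtrsim k^{-1/4}$ at every site. The sites have probability at least $1/8$, so (3) gives $N\beta\gtrsim k^{3/4}$. $\square$
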